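\documentclass[twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Read}{\mathrm{Read}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\SZKL}{\mathsf{SZK_L}}

\begin{document}

\title{The Entropy of Markov Trajectories Conditional on Their Visited Set: A Universality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kafsi, Grossglauser and Thiran computed the entropy of a Markov trajectory conditional on an ordered sequence of states, and left open the case of an unordered set. We determine the complexity of this problem for the set $R$ visited by polynomially many independent simple random walks with given sources and a common destination. We prove that $R$ is universal. Given a function $f$ whose output bits depend on four input bits each, we construct an unweighted undirected graph on which, up to an error $\varepsilon$, the set $R$ reveals $f(x)$ for a uniform $x$ and nothing else about $x$. The construction takes time polynomial in the size of $f$ and in $1/\varepsilon$. Consequently, estimating the average entropy of the trajectories given $R$ is polynomial-time equivalent to estimating the entropy of an arbitrary logarithmic-space source, even if an error of $N^{1-\delta}$ bits is allowed on $N$ vertices. Moreover, sampling the trajectories given a typical $R$ is hard on some graphs if and only if one-way functions exist in nonuniform logarithmic space. For a single walk we prove a weaker statement, hardness from the approximate closest vector problem. Finally, an averaged determinant gives the conditional entropy within $1.25$ bits per step for every Markov chain.
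\end{abstract}

\IEEEPARstart{T}{he} entropy of a Markov trajectory between two given states was computed by Ekroot and Cover~\cite{EC}, following the work of Lloyd and Pagels on thermodynamic depth~\cite{LP}. Kafsi, Grossglauser and Thiran~\cite{KGT} extended the computation to trajectories known to pass through a sequence of intermediate states. Such a sequence cuts the trajectory into independent pieces with known endpoints, and linear algebra handles each piece. They observed that no such method is apparent when the states come without their order.

Benjamini, Kozma, Yadin and Yehudayoff~\cite{BKYY} found the order of magnitude of the entropy of the set visited by a random walk on the integer lattice. For general chains, several related problems are hard in the worst case. These include ordering a bag of words under a bigram model~\cite{Knight}, inference from aggregate counts~\cite{Sheldon}, and computing cover times exactly~\cite{Agh}. Such results concern observations chosen by an adversary, or exponentially fine precision. They leave room for an efficient method that works approximately on the observations that the chain actually produces.

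Suppose, for instance, that an operator knows where a number of trips begin and end, and publishes only the set of locations used by at least one trip. The entropy of the routes given this set measures how much privacy is left. We would like to compute it, and to know whether an observer can efficiently draw plausible routes from the published set.

We show that these tasks are as general as they could be. The visited set of simple random walks can represent the output of any logarithmic-space computation on random bits, while hiding everything else about these bits. The precise statement, Theorem~\ref{thm:main}, is for functions of locality four, to which logarithmic space reduces~\cite{AIK}. It gives an exact classification of the entropy problem (Theorem~\ref{thm:complete}) and of the reconstruction problem (Theorem~\ref{thm:owf}). For example, a polynomial-time estimate of the conditional entropy would decide graph isomorphism and quadratic residuosity. These theorems use many trajectories and graphs of large degree. We also identify an accuracy that can be reached (Theorem~\ref{thm:det}), and prove hardness from lattices for one trajectory (Theorem~\ref{thm:one}).

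The closest techniques come from cryptography. Halevi, Ishai, Kushilevitz and Rabin~\cite{HIKR} asked which functions can be encoded by a sum of independently randomized messages. Bitansky, Erabelli, Garg and Ishai~\cite{BEGI} showed that all functions can, with statistical security. In those encodings a party may use polynomially many random bits, whereas the first step of a walk supplies only logarithmically many. We must therefore bound the number of times each bit is used. Applebaum, Ishai and Kushilevitz~\cite{AIKin} achieved such a bound for particular functions from coding theory, and found obstacles to doing so in general. We avoid these obstacles by representing each input bit as a hidden majority vote.

\section{The Model}

\subsection{The Entropy Conditional on the Visited Set}

Let $P$ be the transition matrix of a Markov chain on $N$ states, and let the destination $d$ be reachable from every state. Given sources $s_1,\ldots,s_m\neq d$, let $T=(T_1,\ldots,T_m)$ be independent trajectories, where $T_i$ starts at $s_i$ and stops on reaching $d$. The \emph{visited set} $R$ consists of the states that some $T_i$ occupies at a positive time. We write $L$ for the expected total number of steps. Logarithms are binary, $h$ is the binary entropy function, and distances between distributions are in total variation.

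We study
\begin{align*}
H(T|R)&=\sum_U p(R=U)\,H(T|R=U)\\
&=H(T)-H(R).
\end{align*}
The term $H(T)$ is computable in polynomial time~\cite[Lemma~3]{KGT}. For $m=1$, the term $H(T|R=U)$ is the entropy conditional on passing through the set $U$, for the chain conditioned on never stepping outside $U$. Thus $H(T|R)$ averages the quantity left open in~\cite{KGT} over typical sets.

Additivity already fails in a small example. Let two sources each lead to $a$ or $b$ with probability $1/2$, and let $a$ and $b$ lead to $d$. Each trajectory is determined by its own visited set. Yet $H(T|R)=1/2$, because $R=\{a,b,d\}$ has two equally likely explanations.

Several trajectories can also be viewed as one conditional trajectory in the sense of~\cite{KGT}. Add states $u_1,\ldots,u_m$, where $u_i$ has the transitions of $s_i$. Let $d$ lead to each $u_i$ with probability $\theta$, and otherwise to a new destination. Start at $d$ and condition on the sequence $u_1\ldots u_m$. The probability of $j$ additional trips is then at most $\binom{m+j}{j}(m\theta)^j$. For $\theta\ll m^{-2}$, the conditional trajectory is therefore close in distribution to the concatenation of $T_1,\ldots,T_m$, with $u_i$ in place of $s_i$.

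An \emph{instance} is a connected simple undirected graph with sources and a destination. Its chain is the simple random walk.

\subsection{Encodings}

We use a version of the randomized encodings of~\cite{AIK} in which the input is random. Let $X$ and $W$ be jointly distributed. We say that $W$ \emph{$\varepsilon$-encodes} $F(X)$ if there are polynomial-time algorithms $\Dec$ and $\Sim$, the second randomized, such that
\begin{itemize}
\item $\Dec(W)=F(X)$ with probability at least $1-\varepsilon$;
\item $(X,W)$ is within distance $\varepsilon$ of $(X,\Sim(F(X)))$.
\end{itemize}
``Polynomial'' always refers to the size of the given data and to $1/\varepsilon$.

Encodings compose. Suppose that $X$ and $W=F'(\xi)$ are functions of $\xi$, that $W$ $\varepsilon$-encodes $F(X)$, and that $W'$ $\varepsilon'$-encodes $F'(\xi)$. Then $W'$ $(\varepsilon+\varepsilon')$-encodes $F(X)$.

If $\beta$ is one of the bits of $X$ and $\varepsilon\le1/2$, then
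\begin{equation}
\label{eq:cont}
|H(\beta|W)-H(\beta|F(X))|\le\varepsilon+h(\varepsilon).
\end{equation}
Indeed, moving a joint distribution by $\varepsilon$ changes the conditional entropy of a bit by at most $\varepsilon+h(\varepsilon)$. To see this, couple the two distributions and condition on whether they agree. Now use $H(\beta|W)\le H(\beta|\Dec(W))$ and $H(\beta|\Sim(F(X)))\ge H(\beta|F(X))$.

We call $f:\{0,1\}^n\to\{0,1\}^l$ \emph{local} if it is given in the form
\begin{equation*}
f_j(x)=\varphi_j(x_{i(j,1)},\ldots,x_{i(j,4)}),\qquad 1\le j\le l.
\end{equation*}
It will be useful to include a switch. We fix $b\in\{0,1\}^l$, possibly zero, and encode
\begin{equation*}
F(x,\beta)=f(x)+\beta b,
\end{equation*}
where $x$ and the bit $\beta$ are uniform and independent. Bits are added modulo $2$.

\section{The Universality of the Visited Set}

We pass from $F$ to a quadratic map in which every bit enters few products, then to a sum of independent vectors with small supports, and finally to a graph.

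Call a bit string $W$ \emph{sparse quadratic} if it depends on independent uniform blocks $\xi_1,\ldots,\xi_m$, of $O(1)$ bits each, in the following way. Every bit of $W$ is a sum of terms. A term is either a Boolean function of one block, or a product of two such functions of different blocks. Every block occurs in $O(1)$ products altogether.

The next proof combines coset coding~\cite{OW} with permuted tables of the kind used in garbled circuits~\cite{BMR}.

\begin{lemma}
\label{lem:quad}
Given a local $f$, $b$ and $\varepsilon$, one can construct in polynomial time a sparse quadratic $W$ that $\varepsilon$-encodes $F(x,\beta)$. Here $\xi_1=\beta$ occurs in no product, and $x$ is a uniformly distributed, polynomial-time function of the other blocks.
\end{lemma}

\begin{IEEEproof}
\emph{Construction.} Fix an odd integer $\nu=2\nu_0+1$. For each input $i$ we build the following objects independently.

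Let $M$ be a uniform binary matrix with $\nu_0$ rows and $\nu+\kappa$ columns. The first $\nu$ columns are called \emph{labels}. The other $\kappa\le64l$ are called \emph{keys}, and are indexed by the triples $(j,r,u)$ with $i(j,r)=i$ and $u\in\{0,1\}^4$. For $1\le a\le\nu_0$ and $1\le c\le\nu+\kappa$, consider the linear forms
\begin{equation}
\label{eq:forms}
v_{ac}+v_{a-1,c},\qquad w_{ac}+w_{a,c-1}+M_{ac}v_{ac},
\end{equation}
where $w_{a0}=w_{a,\nu+\kappa}=0$. A vector $(v_{0c})_c$ extends to a common zero of these forms if and only if it lies in $\ker M$.

Draw two independent uniform assignments $z^0,z^1$ to the variables $v$ and $w$. We call them \emph{sheets}, and write $z^\sigma_c$ for the value of $v_{0c}$ on sheet $\sigma$. All the bits at a position $(a,c)$, from $M$ and from both sheets, form one block.

Next draw uniform bits called \emph{pointers}: one for each form, one for each label, and one pointer $\alpha_{jr}$ for each pair with $i(j,r)=i$. Each pointer is a block, except that $\alpha_j=(\alpha_{j1},\ldots,\alpha_{j4})$ is a single block. Define $x_i$ as the majority of the $\nu$ label pointers.

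For each input, the string $W$ contains:
\begin{enumerate}
\item $M$, and the sums of consecutive pointers in a fixed ordering of all the pointers of that input;
\item the pair $(\psi(z^{\alpha}),\psi(z^{\alpha+1}))$, for each form $\psi$ with pointer $\alpha$;
\item the bit $z^\alpha_c$, for each label $c$ with pointer $\alpha$.
\end{enumerate}
For each output $j$ and each $u\in\{0,1\}^4$, it also contains the \emph{table entry}
\begin{equation}
\label{eq:table}
\varphi_j(\alpha_j+u)+\beta b_j+\sum_{r=1}^4 z^{\alpha_{jr}+u_r}_{(j,r,u)},
\end{equation}
where the $r$th key is read from the sheets of input $i(j,r)$. Any two bits $y^0,y^1$ satisfy $y^{\alpha+\sigma}=y^\sigma+\alpha(y^0+y^1)$. Since every position occurs in $O(1)$ forms, $W$ is sparse quadratic.

\emph{Normalization.} For the objects of input $i$, put $\bar\alpha=\alpha+x_i$ and $\bar z^\sigma=z^{\sigma+x_i}$. Complementing all its pointers and exchanging its sheets preserves the distribution and the barred variables, and flips $x_i$. Hence $x$ is uniform and independent of the barred variables and the matrices.

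Items 1--3 and the sums of keys in~\eqref{eq:table} are unchanged when we bar all the variables. Item~1 determines the barred pointers, because the barred label pointers have majority $0$. The table entry with $u=\bar\alpha_j$ equals $F_j(x,\beta)$ plus four keys from sheets $\bar z^0$. Every other entry contains a key from a sheet $\bar z^1$, and this key appears in no other entry.

\emph{The two sheets.} Suppose that $\nu_0+1+\Delta$ labels of input $i$ have $\bar\alpha=0$, where $\Delta\ge0$. Item~3 reveals these labels on $\bar z^0$, and the other $\nu_0-\Delta$ labels on $\bar z^1$. Call the input \emph{good} if
\begin{itemize}
\item[(a)] the key columns and the label columns with $\bar\alpha=1$ are linearly independent, and
\item[(b)] the label columns with $\bar\alpha=0$ span $\F_2^{\nu_0}$.
\end{itemize}
Given the pointers, union bounds show that (a) fails with probability at most $2^{\kappa-\Delta}$, and (b) with probability at most $2^{-\Delta}$. Also $p(\Delta<\kappa+t)=O((\kappa+t)/\sqrt\nu)$. With $t=\lceil\log(4n/\varepsilon)\rceil$ and a polynomially large $\nu$, all inputs are good with probability at least $1-\varepsilon$.

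Under (a), a vector of $\ker M$ that vanishes on the labels revealed on $\bar z^0$ is zero. Thus items 1--3 determine the keys of $\bar z^0$ by linear algebra, and $\Dec$ obtains $F_j$ from the entry $u=\bar\alpha_j$.

Under (b), every change of the keys extends to a vector of $\ker M$ that vanishes on the labels revealed on $\bar z^1$. It then extends to a common zero of~\eqref{eq:forms}, which can be added to $\bar z^1$ without changing items 1--3. The keys of $\bar z^1$ are therefore uniform given these items and $\bar z^0$. So the entries with $u\ne\bar\alpha_j$ are independent uniform bits.

The algorithm $\Sim$ draws the matrices and the barred variables. It computes items 1--3 and the entries $u=\bar\alpha_j$, and fills the other entries uniformly. For every $(x,\beta)$, this has the correct distribution when all inputs are good.
\end{IEEEproof}

We now remove the products. Erasing a coordinate by adding a uniform element is a device of~\cite{HIKR}, and amplifying a leaky encoding is the approach of~\cite{BEGI}. Our task is to do this with logarithmically many random bits. We fix the constant $q=2^{401}$.

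\begin{lemma}
\label{lem:sum}
Given a sparse quadratic $W$ and $\varepsilon$, one can extend each block by independent uniform bits, and construct maps $g_i$ into $\Z_q^{n'}$, such that
\begin{equation*}
S=g_1(\xi_1)+\cdots+g_m(\xi_m)
\end{equation*}
$\varepsilon$-encodes $W$. Every extended block $\xi_i$ takes polynomially many values, and the maps are listed in polynomial time. Blocks that occur in no product are not extended.
\end{lemma}

\begin{IEEEproof}
For each occurrence of a product $yz$, give a fresh uniform bit $r$ to the block of $z$. For each bit of $W$, form the sum of its one-block terms and of the bits $r$ of its products. We store this sum in a coordinate of $S$, as a multiple of $q/2$. These sums, together with all the bits $yz+r$, encode $W$ exactly: the bits $yz+r$ are uniform, and given them the sums are equivalent to $W$.

It remains to encode one bit $yz+r$, for fixed $y,z,r$, with error $2^{-\Omega(t)}$ and with $O(t)$ random bits in each of the two blocks. We then use independent copies for all the products, and take $t$ logarithmic in their number divided by $\varepsilon$.

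Choose a linear code $\mathcal C\subset\F_2^t$ with minimum distance greater than $t/100$ and $|\mathcal C^\perp|\le2^{t/10}$. The greedy Gilbert--Varshamov construction gives one, since $h(1/100)<1/10$. Write $|v|$ for the Hamming weight. By averaging, there is $\phi\in\F_2^t$ with
\begin{equation}
\label{eq:phi}
\sum_{v\in\phi+\mathcal C^\perp}2^{-|v|}\le|\mathcal C^\perp|(3/4)^t<1.
\end{equation}
In particular $\phi\notin\mathcal C^\perp$. Both $\mathcal C$ and $\phi$ can be found in time $2^{O(t)}$.

The block of $y$ draws a uniform $\gamma\in\mathcal C$ with $\langle\phi,\gamma\rangle=y$. The block of $z$ draws a uniform $\zeta\in\mathcal C$ with $\langle\phi,\zeta\rangle=r$. We use $2t$ coordinates $(j,a)$, where $1\le j\le t$ and $a\in\{0,1\}$. The first block adds a fresh uniform element of $\Z_q$ to coordinate $(j,a)$ if $a\ne\gamma_j$. The second block does so if $\zeta_j+az=0$.

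Put $w=\zeta+z\gamma$. This word is independent of $\gamma$, and uniform among the codewords with $\langle\phi,w\rangle=yz+r$. Coordinate $(j,a)$ is zero if $a=\gamma_j$ and $w_j=1$. All the other coordinates are independent and uniform.

To decode, guess $w_j=1$ when one of its two coordinates is zero. The errors are independent, each of probability at most $2/q$. More than $t/200$ errors occur with probability at most $2^t(2/q)^{t/200}=2^{-t}$. Otherwise, exhaustive search for the nearest codeword returns $w$, and hence $yz+r$.

The coordinates are generated from $w$ and from the restriction of $\gamma$ to the support of $w$. Suppose that no word of $\phi+\mathcal C^\perp$ is supported inside the support of $w$. By duality, some codeword vanishes on that support and has inner product $1$ with $\phi$. The restriction of $\gamma$ then has the same distribution for $y=0$ and $y=1$.

The density of $w$ with respect to the uniform distribution on $\F_2^t$ is at most $2|\mathcal C^\perp|$. By~\eqref{eq:phi}, our supposition fails with probability at most
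\begin{equation*}
2|\mathcal C^\perp|^2(3/4)^t\le2^{1-t/5}.
\end{equation*}
Thus $\Sim$ may run the construction with $y=z=0$ and with $r$ equal to the required bit.
\end{IEEEproof}

Our graphs will perform one elementary operation. For a finite set $V$, let $\one_v$ be the unit vectors of $\Z^V$. Add a symbol $0\notin V$, with $\one_0=0$. A \emph{gate} $g$ is a tuple $(v_1,v_2,v_3,v_4)$ of elements of $V\cup\{0\}$, and its \emph{column} is
\begin{equation*}
A_g=\one_{v_1}+\one_{v_2}-\one_{v_3}-\one_{v_4}.
\end{equation*}
Gates express all integer linear relations. The proof uses binary expansion, as in the universality theorem of De Loera and Onn for three-way tables~\cite{DO}. We write $e_i$ for the unit vectors of $\Z^n$.

\begin{lemma}
\label{lem:gates}
Given a list $y_1,\ldots,y_r\in\Z^n$ in binary, one can construct in polynomial time a set $V$, distinct elements $v(y_j)\in V$ for the entries of the list, a matrix $A$ of gate columns, and a linear map $\val:\Z^V\to\Z^n$, such that:
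\begin{itemize}
\item[(i)] $\val\circ A=0$ and $\val(\one_{v(y_j)})=y_j$;
\item[(ii)] if $\delta\in\Z^r$ and $\sum_j\delta_jy_j=0$, then $\sum_j\delta_j\one_{v(y_j)}=A\eta$ for an integer vector $\eta$ with $\|\eta\|_\infty\le\|\delta\|_1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Take elements $(i,t)$ of value $2^te_i$, for all binary positions up to the largest one used. Join consecutive positions by the columns $2\one_{(i,t)}-\one_{(i,t+1)}$.

Write $y_j$ as a sum of terms $\pm2^te_i$ with distinct pairs $(i,t)$. Take a new element for each partial sum, with that sum as its value, and let $v(y_j)$ be the last one. The element $v$ of the empty sum receives the column $\one_v$. Consecutive partial sums $v,v'$ receive the column $\one_{v'}-\one_v\mp\one_{(i,t)}$. This gives (i).

For (ii), subtract from $\sum_j\delta_j\one_{v(y_j)}$ all the columns of each $y_j$, multiplied by $\delta_j$. What remains is a vector $w$ on the elements $(i,t)$, with $|w_{it}|\le\|\delta\|_1$ and $\sum_t2^tw_{it}=0$. The numbers $\eta_{it}=2^{-t-1}\sum_{a\le t}2^aw_{ia}$ are therefore integers, bounded by $\|\delta\|_1$, and zero at the last position. They satisfy $w_{it}=2\eta_{it}-\eta_{i,t-1}$, so they are the remaining coefficients.
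\end{IEEEproof}

A \emph{network} consists of a set $V$, gates with positive integer rates $\lambda_g$, and nonempty subsets $V_1,\ldots,V_m\subset V$. Its size is $\sigma=|V|+m+\sum_g\lambda_g$. It defines the following experiment. Draw independent uniform elements $J_i\in V_i$, and an independent sum $\Lambda$ of $m$ independent unit exponentials. Given $\Lambda$, draw independent Poisson variables $X_g^+$ and $X_g^-$ of mean $\lambda_g\Lambda$. Put
\begin{equation}
\label{eq:exp}
k=X^++X^-,\qquad Y=\sum_{i=1}^m\one_{J_i}+AX^+.
\end{equation}

Large rates hide small combinations of columns. For fixed $J_1,\ldots,J_m$ and an integer vector $\eta$, the distance between $(\Lambda,k,Y)$ and $(\Lambda,k,Y+A\eta)$ is at most
\begin{equation}
\label{eq:shift}
\Bigl(2\pi\sum_g\eta_g^2/\lambda_g\Bigr)^{1/2}.
\end{equation}
To see this, let $X$ be Poisson with mean $\mu$ and mass function $p$. The inequality $\sqrt y\ge1+(y-1)/2-(y-1)^2/2$ gives
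\begin{equation*}
\|\sqrt p-\sqrt{p(\cdot-1)}\|_2^2=2-2\E\sqrt{X/\mu}\le1/\mu.
\end{equation*}
By the triangle inequality, the bound for a shift by $a$ is $a^2/\mu$. This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds the total variation. Apply this to the shift $(X^++\eta,X^--\eta)$, and use $\E\Lambda^{-1/2}\le\sqrt\pi$.

The following lemma realizes the experiment by random walks.

\begin{lemma}
\label{lem:graph}
Given a network and $\varepsilon$, one can construct in time polynomial in $\sigma/\varepsilon$ an instance with $m$ sources, and polynomial-time algorithms $\Read$ and $\Gen$, with the following properties.
\begin{itemize}
\item[(i)] The graph contains disjoint vertex sets $[v]$, $v\in V$, of equal size. The neighbourhood of $s_i$ is $\bigcup_{v\in V_i}[v]$. For each $v\in V_1$, there is also a vertex $s_{1,v}$ with neighbourhood $[v]$.
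\item[(ii)] $T$ can be coupled with the experiment and with independent coins for $\Gen$, so that the first step of $T_i$ lies in $[J_i]$ and, with probability at least $1-\varepsilon$,
\begin{equation*}
R=\Gen(\Lambda,k,Y),\qquad\Read(R)=(k,Y).
\end{equation*}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For each $v\in V$, add the \emph{null gate} $(v,0,0,v)$ with rate $1$. Its column is zero, so $\Gen$ can draw its count from $\Lambda$. This at most doubles $\sigma$. We choose integers $K,\rho,B$ below, with $8$ dividing $\rho$.

\emph{The graph.} We first build a skeleton with vertex weights. The elements of $V\cup\{0\}$ are \emph{junctions} of weight $K$, and $0$ is the \emph{hub}. A \emph{wire} between junctions $v$ and $v'$ is a path
\begin{equation*}
v-p-w-w'-p'-v'
\end{equation*}
with four new vertices of weights $1,K,K,1$. Its \emph{ports} are $p$ and $p'$.

Gate $g$ receives $\rho\lambda_g$ \emph{cells}. A cell consists of a wire from $v_1$ to $v_3$ with ports $p_1,p_3$, a wire from $v_2$ to $v_4$ with ports $p_2,p_4$, and two \emph{weak edges} $p_1p_2$ and $p_3p_4$:
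\begin{equation*}
\setlength{\arraycolsep}{2pt}
\begin{array}{ccccccccccc}
v_1&-&p_1&-&\bullet&-&\bullet&-&p_3&-&v_3\\
&&|&&&&&&|&&\\
v_2&-&p_2&-&\bullet&-&\bullet&-&p_4&-&v_4
\end{array}
\end{equation*}

Replace each skeleton vertex $u$ by an independent set $[u]$, whose size is $B$ times its weight. Replace each edge by a complete bipartite graph. Add a set $D$ of $B^2\rho/8$ vertices, each adjacent to all of $[0]$ and to $d$. Finally add the vertices $s_i$ and $s_{1,v}$. We analyse the walks as if these last vertices were deleted after the first step, and account for the difference below.

The classes of the successive vertices then follow a reversible walk on the skeleton. The conductance of an edge is the product of the weights of its ends. Given the classes, the vertices inside them are independent and uniform. In these units, the effective conductance from the hub to $d$ is
\begin{equation*}
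C=\frac{\rho/8}{1+1/(KB)}.
\end{equation*}

\emph{Excursions.} A \emph{leg} from a junction is a walk from it that stops at the hub. The trajectory $T_i$ consists of a first step, a leg from $J_i$, a number of excursions from the hub, and an escape through $D$ to $d$.

Let $c(u)$ be the total conductance at $u$. For an excursion $\gamma$, let $\mu(\gamma)$ be the product of its edge conductances divided by the product of $c(u)$ over its interior vertices. At each visit to the hub, the walk performs $\gamma$ with probability $\mu(\gamma)/c(0)$ and escapes with probability $C/c(0)$.

Give these visits independent exponential durations of rate $c(0)/C$. Each trajectory then spends a unit exponential time at the hub, and we let $\Lambda$ be the total time. Given $\Lambda$, the excursions form a Poisson process of intensity $\Lambda\mu/C$, independent of the initial legs.

\emph{Rare events.} A \emph{passage} is a piece of a walk inside a cell, between two consecutive visits to junctions. From a port, a weak step is $K$ times less likely than a step to the junction. So the remainder of a passage contains a weak step with probability at most $1/K$.

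A wire has conductances $K,K,K^2,K,K$. Hence a walk from a port leaves its wire at the far junction, without a weak step, with probability $a=1/4+O(1/K)$. Because of the null gates, a passage from any $v\in V$ reaches the hub with probability $\Omega(1/\sigma)$. Therefore, from any skeleton vertex,
\begin{equation}
\label{eq:weak}
p(\text{a weak step occurs before the hub})=O(\sigma/K).
\end{equation}

The excursions cross a given weak edge in a given direction $\E\Lambda/C$ times on average. Their expected number of weak steps is thus $O(\sigma^2)$. By~\eqref{eq:weak} and the Markov property, the following holds except with probability $O(\sigma^3/K)$:
\begin{itemize}
\item[(A)] no initial leg contains a weak step, and no excursion contains two.
\end{itemize}
We take $K$ to be a large constant times $\sigma^3/\varepsilon$.

Let $\ell$ count the visits to skeleton vertices other than the hub. On average, $O(\sigma^2K)$ excursions enter the cells. From every skeleton vertex, the hub is reached within seven steps with probability at least $1/\mathrm{poly}(\sigma,K)$. Thus $\ell\le\ell_0$ with probability at least $1-\varepsilon/10$, for a polynomial $\ell_0$ that does not depend on $\rho$ or $B$.

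Each passage uses an independent uniform cell of its gate. We take $\rho$ and $B$ to be a large constant times $\sigma\ell_0^2/\varepsilon$. Then, except with probability $\varepsilon/5$,
\begin{itemize}
\item[(B)] no two passages use the same cell, and no vertex outside $[0]\cup D\cup\{d\}$ is visited twice.
\end{itemize}
A visit to a junction is followed by a step to a deleted vertex with probability $O(\sigma/B)$. The deletion therefore costs at most another $\varepsilon/5$.

\emph{Reading the set.} Under (B), the set $R$ gives the number $n(u)$ of visits to each skeleton vertex $u\ne0$. Under (A) and (B), a visited wire is visited in a single stretch, which begins and ends at ports. Since the wire is bipartite, the number
\begin{equation*}
n(p)-n(w)+n(w')-n(p')
\end{equation*}
is $1$ if both ends are $p$, is $-1$ if both are $p'$, and is $0$ if the stretch crosses the wire.

If only one wire of a cell is visited, we thus know the two junctions at which the passage ends. The same is true if both wires are visited and one stretch has equal ends, since this identifies the weak edge.

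In the remaining case both stretches cross their wires, and we call the passage \emph{ambiguous}. It is \emph{positive} if it uses $p_3p_4$, so that it ends at $v_1$ and $v_2$. It is \emph{negative} if it uses $p_1p_2$, so that it ends at $v_3$ and $v_4$. Let $X_g^\pm$ count these passages in gate $g$, and define $k$ and $Y$ by~\eqref{eq:exp}. The set $R$ determines $k$.

Every visit to $v\in V$ has an arrival and a departure. So $2n(v)$ is the number of passage ends at $v$, plus the number of $i$ with $J_i=v$. After subtracting the known ends, we obtain the vector
\begin{align}
Y'&=\sum_i\one_{J_i}+\sum_gX_g^+(\one_{v_1}+\one_{v_2})\nonumber\\
&\quad+\sum_gX_g^-(\one_{v_3}+\one_{v_4})\nonumber\\
&=Y+\sum_gk_g(\one_{v_3}+\one_{v_4}),\label{eq:ends}
\end{align}
where $v_1,\ldots,v_4$ are the junctions of $g$. This defines $\Read$.

\emph{Generating the set.} Delete the excursions with two or more weak steps. Redraw each initial leg until it has no weak step. Under (A), this changes nothing.

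Cut an excursion with one weak step at that step, and reverse its first part. The weak edge has conductance $1$. By reversibility, $\mu$ of the excursion is the product of the probabilities of the two resulting walks from ports to the hub.

Let $\chi(v)=1-O(\sigma/K)$ be the probability that a leg from $v$ has no weak step, with $\chi(0)=1$. Given $\Lambda$, the counts $X_g^\pm$ are independent Poisson variables. The mean of $X_g^+$ is
\begin{equation*}
\frac{\Lambda}{C}\,2\rho\lambda_g\,a^2\chi(v_1)\chi(v_2)=\lambda_g\Lambda\,(1+O(\sigma/K)),
\end{equation*}
and similarly for $X_g^-$. By thinning these excursions or adding independent ones, we make all the means exactly $\lambda_g\Lambda$. This changes the collection with probability $O(\sigma^3/K)$, and gives the coupling with the experiment.

The same factorization shows that an ambiguous excursion consists of independent parts: a uniform cell of its gate, two wire crossings, and two legs conditioned to have no weak step. Reversing a crossing preserves its probability and its visit counts. Hence the visit counts inside the cell have the same distribution for both signs. The distribution of a leg depends only on its junction, and is also that of an initial leg from this junction.

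By~\eqref{eq:ends}, there are $Y'_v$ legs from $v$ altogether. So, given the whole experiment, the visit counts can be drawn from $(\Lambda,k,Y)$ alone. The algorithm $\Gen$ draws the remaining excursions, which are those with no ambiguous passage. It draws $k_g$ cells with their crossings for each gate, and $Y'_v$ legs from each $v$. The number of hub visits is $m$ plus the total number of excursions, and there are $m$ final escapes. Finally, $\Gen$ chooses a uniform vertex of the appropriate class for each visit, and returns the resulting set. On an input with a negative count it returns the empty set.

Each part can be drawn by simulation and rejection in expected polynomial time. A polynomial cutoff and finite precision cost at most $\varepsilon/10$. With our choice of constants, all the errors add up to less than $\varepsilon$.
\end{IEEEproof}

The four lemmas combine to give our main result.

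\begin{theorem}
\label{thm:main}
Given a local $f$, a vector $b$ and $\varepsilon>0$, one can construct, deterministically and in time polynomial in $n$, $l$ and $1/\varepsilon$, an instance with polynomially many sources whose visited set $\varepsilon$-encodes $f(x)+\beta b$. The pair $(x,\beta)$ is uniform, and is computable in polynomial time from the first steps of the trajectories.

Moreover, for each $a\in\{0,1\}$, conditioning on $\beta=a$ has the same effect at positive times as replacing $s_1$ by a specified vertex $s^{(a)}$.
\end{theorem}

\begin{IEEEproof}
Lemmas~\ref{lem:quad} and~\ref{lem:sum} give a sum $S=\sum_ig_i(\xi_i)\in\Z_q^{n'}$ that $\varepsilon/2$-encodes $F(x,\beta)$, with $\xi_1=\beta$. It suffices to $\varepsilon/2$-encode $S$. We represent residues by $0,\ldots,q-1$.

Apply Lemma~\ref{lem:gates} to a list with one entry $g_i(\xi)$ for each block $i$ and each of its values $\xi$, and with the entries $e_j$ and $qe_j$ for $j\le n'$. Add gates with columns $\one_{v(qe_j)}$, and let $A$ denote the enlarged matrix. Let $V_i$ consist of the elements $v(g_i(\xi))$, so that $J_i$ represents the value of block $i$. Give every gate the same rate $\lambda$.

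By Lemma~\ref{lem:gates}(i), we have $\val(Y)\equiv S\pmod q$. Thus $Y$ determines $S$.

Conversely, put
\begin{equation*}
Y^*=\sum_jS_j\one_{v(e_j)}+AX^+.
\end{equation*}
The triple $(\Lambda,k,Y^*)$ can be drawn from $S$ alone. Over the integers, $\sum_ig_i(\xi_i)=S+qc$ with $0\le c_j\le m$. By Lemma~\ref{lem:gates}(ii), $Y-Y^*=A\eta$, where $\eta$ depends only on the blocks and $\|\eta\|_\infty\le m+n'(q+m)$. For a polynomially large $\lambda$, the bound~\eqref{eq:shift} shows that $(\Lambda,k,Y^*)$ is within $\varepsilon/4$ of $(\Lambda,k,Y)$, whatever the values of the blocks.

Now apply Lemma~\ref{lem:graph} with error $\varepsilon/4$. The decoder applies $\Read$ and then $\val$, and the simulator returns $\Gen(\Lambda,k,Y^*)$. The vertices $s^{(0)}$ and $s^{(1)}$ are the two vertices $s_{1,v}$.
\end{IEEEproof}

\section{Entropy Computation}

By a \emph{logarithmic-space source} we mean a function of uniform bits whose output bits are computed by given branching programs. We use the following known results.
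\begin{itemize}
\item Such a source can be converted in polynomial time into a local function whose output entropy is larger by a known integer~\cite{AIK,DGRV}. If a one-way function is computable in nonuniform logarithmic space, then there is a local one-way function~\cite{AIK}.
\item Deciding which of two such sources has the larger entropy, given that they differ by at least one bit, is complete for the class $\SZKL$~\cite{DGRV}. This class consists of the promise problems that have statistical zero-knowledge proofs with a logarithmic-space verifier and simulator. It contains graph isomorphism and quadratic residuosity.
\end{itemize}

\begin{theorem}
\label{thm:complete}
Fix $0<\delta<1$. The following problems are equivalent under polynomial-time Turing reductions:
\begin{itemize}
\item[(a)] estimating the entropy of a logarithmic-space source within one bit;
\item[(b)] estimating $H(T|R)$ within one bit, for an instance with any number of sources;
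\item[(c)] estimating $H(T|R)$ within $N^{1-\delta}$ bits, for such an instance with $L\le N$.
\end{itemize}
In particular, each has a randomized polynomial-time algorithm if and only if every problem in $\SZKL$ has one.
\end{theorem}

\begin{IEEEproof}
Clearly (c) reduces to (b). To reduce (b) to (a), it suffices to estimate $H(R)$. Expected hitting times are at most $N^3$. So polynomially many steps, each using polynomially many random bits, simulate the walks with exponentially small error. Whether a vertex is visited can be decided from these bits in logarithmic space. As $R$ has at most $2^N$ values, the error in entropy is negligible. Taking independent copies of the source improves the accuracy of (a) to any constant.

To reduce (a) to (c), we may assume that the source is a local function $f$. For each $j\le l$, apply Theorem~\ref{thm:main} to
\begin{equation*}
F^{j}=(f_1(x),\ldots,f_{j-1}(x),f_j(x)+\beta).
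\end{equation*}
We have $H(\beta|F^j)=H(f_j|f_1,\ldots,f_{j-1})$, and these numbers add up to $H(f(x))$.

Let $H_j$ be the conditional entropy of the resulting instance, and $R_j$ its visited set. Let $H_j^{(a)}$ be the conditional entropy when $s_1$ is replaced by $s^{(a)}$. Since $\beta$ is a function of $T$, the chain rule gives the exact identity
\begin{equation}
\label{eq:three}
2H_j-H_j^{(0)}-H_j^{(1)}=2H(\beta|R_j).
\end{equation}
By~\eqref{eq:cont}, for a polynomially small $\varepsilon$, the sum of~\eqref{eq:three} over $j$ is within $1/2$ of $2H(f(x))$.

If we join instances by identifying their destinations, their conditional entropies add. Form one instance from $2M$ copies of each of the $l$ instances. Form a second from $M$ copies of each modified instance. The two conditional entropies differ by $2MH(f(x))$, up to an error $M/2$.

Attaching leaves to $d$ does not affect the trajectories. We can thus arrange $L\le N\le MQ$, where $Q$ is polynomial and independent of $M$. For $M\ge(2Q)^{1/\delta}$ we have $N^{1-\delta}\le M/2$. Two calls to (c) then give $H(f(x))$ within $3/4$.
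\end{IEEEproof}

We turn to reconstruction. A randomized circuit \emph{reconstructs} an instance if, from $R$, it produces $\hat T$ such that $(R,\hat T)$ is within distance $1/2$ of $(R,T)$. In the next theorem, one-wayness is against circuits of polynomial size.

\begin{theorem}
\label{thm:owf}
The following are equivalent:
\begin{itemize}
\item[(a)] some one-way function is computable in nonuniform logarithmic space;
\item[(b)] there is a sequence of instances, with $\mathrm{poly}(n)$ vertices and sources, that every circuit family of polynomial size fails to reconstruct for all large $n$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Assume (a), and take a local one-way function $f$. Apply Theorem~\ref{thm:main} with $b=0$ and $\varepsilon=1/10$. Write $x(T)$ for the input determined by $T$.

If a circuit reconstructs the instance, then $f(x(\hat T))=\Dec(R)$ with probability at least $1/2-\varepsilon$. Hence $f(x(\hat T))=f(x(T))$ with probability at least $1/2-2\varepsilon$. Given $y=f(x)$, we run the circuit on $\Sim(y)$ and output $x(\hat T)$. This inverts $f$ with probability at least $1/2-3\varepsilon=1/5$, which is impossible for large $n$.

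Assume (b). The map from the random bits of the simulated walks to $R$ is computable in nonuniform logarithmic space. A circuit that samples its preimages within distance $1/4$ would reconstruct the instance. The map is therefore distributionally one-way. Impagliazzo and Luby~\cite{IL} convert any such map into a one-way function; see also~\cite{AIK}. The conversion uses pairwise independent hashing and direct products, so it preserves logarithmic space.
\end{IEEEproof}

\subsection{Algorithm}

By Theorem~\ref{thm:complete}, an error of $L^{1-\delta}$ bits is out of reach unless $\SZKL$ is easy. We show that an error proportional to $L$ can be achieved, so the exponent is sharp. For comparison, $H(T|R)$ can be of order $L\log N$.

Here $P$ is arbitrary, and we set its row $d$ to zero. Let $n_v$ be the number of visits to $v$ at positive times, let $\boldsymbol n=(n_v)_v$, and let $\ell=\sum_vn_v$. Take $n_v$ labelled tokens of each type $v$, and $m$ roots of types $s_1,\ldots,s_m$. An arc from type $u$ to type $v$ has weight $P_{uv}$.

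Let $\Phi(\boldsymbol n)$ be the total weight of the spanning forests directed away from the roots, divided by $\prod_vn_v!$. By the matrix-tree theorem, this total weight is an $\ell\times\ell$ determinant. The off-diagonal entries are minus the weights of the arcs between tokens. The diagonal entry of a token is the total weight entering it from the roots and the other tokens.

\begin{theorem}
\label{thm:det}
For every Markov chain in which $d$ is reachable from all states,
\begin{equation*}
-L\log e\le H(T|R)-H(T)-\E\log\Phi(\boldsymbol n)\le L.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
A value of $T$ with counts $\boldsymbol n$, together with an assignment of the tokens to its visits, defines a forest of $m$ paths. Distinct choices give distinct forests. Hence $p(\boldsymbol n)\le\Phi(\boldsymbol n)$, and
\begin{equation*}
H(\boldsymbol n)\ge-\E\log\Phi(\boldsymbol n).
\end{equation*}

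Next, start a branching process from the roots, in which an individual of type $u$ has a Poisson number of children of type $v$ with mean $P_{uv}$. Label the descendants of each type uniformly at random. When $n_d=m$, exactly $\ell$ individuals, including the roots, have a type other than $d$. A given labelled forest then has probability equal to its weight times $e^{-\ell}/\prod_vn_v!$.

The numbers $e^{-\ell}\Phi(\boldsymbol n)$ therefore sum to at most $1$. Gibbs' inequality gives
\begin{equation*}
H(\boldsymbol n)\le-\E\log\Phi(\boldsymbol n)+L\log e.
\end{equation*}

Finally, given $R$, the weights $\prod_{v\in R}2^{-n_v}$ sum to at most $1$. Thus $0\le H(\boldsymbol n)-H(R)\le L$. Substitute these bounds in $H(T|R)=H(T)-H(R)$.
\end{IEEEproof}

\begin{center}
\fbox{\begin{minipage}{0.92\columnwidth}
\begin{algorithmic}[1]
\REQUIRE $P$, sources $s_1,\ldots,s_m$, destination $d$
\ENSURE $H(T|R)$ within $1.25L$ bits, with high probability
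\STATE Compute $H(T)$ by~\cite[Lemma~3]{KGT}
\STATE Simulate independent copies of $T$
\STATE For each copy, compute $\log\Phi(\boldsymbol n)-0.22\,\ell$
\RETURN $H(T)$ plus the average of these numbers
\end{algorithmic}
\end{minipage}}
\end{center}

The bias is less than $1.23L$. For simple random walks we have $N^{-\ell}\le\Phi(\boldsymbol n)\le e^\ell$ and $\E\ell^2=O(m^2N^6)$. Polynomially many copies therefore suffice on every instance.

\subsection{A Single Trajectory}

Theorem~\ref{thm:main} uses one trajectory for each block. With a single trajectory, the Poisson variables of the gates still supply noise. We use it as in the protocol of Goldreich and Goldwasser~\cite{GG}.

In the problem $\mathrm{GapCVP}_\gamma$ we are given a basis $a_1,\ldots,a_n\in\Z^n$ of a lattice $\mathcal L$, a target $y\in\Z^n$ and a positive integer $r$. We must distinguish $\mathrm{dist}(y,\mathcal L)\le r$ from $\mathrm{dist}(y,\mathcal L)>\gamma r$. The hardness of this problem for polynomial $\gamma$ is a standard assumption of lattice cryptography.

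\begin{theorem}
\label{thm:one}
$\mathrm{GapCVP}_{2000\sqrt n}$ reduces in polynomial time to estimating $H(T|R)$ within $0.1$ bit on instances with one source.
\end{theorem}

\begin{IEEEproof}
Let $\tau=\lfloor\log r\rfloor$ and $\omega=\lceil\sqrt{n\tau}\,\rceil+1$. Multiply the basis, $y$ and $r$ by $\omega$, so that $2^\tau\omega\le r<2^{\tau+1}\omega$. By Cramer's rule, the coefficients of a lattice vector within $r$ of $y$ have at most $\tau'$ bits, for a polynomial $\tau'$.

Apply Lemma~\ref{lem:gates} to the list consisting of $0$, $y$, the \emph{noise vectors} $2^te_i$ for $0\le t\le\tau$, and the vectors $2^ta_i$ for $0\le t<\tau'$. For each entry $z$ of the last two kinds, add a gate with column $\one_{v(z)}$. Give the noise gates the rate $\lambda=10^4\omega^2$, and all other gates a rate $\lambda'$. Let $m=1$ and $V_1=\{v(0),v(y)\}$, and let $\beta$ indicate that $J_1=v(y)$. Apply Lemma~\ref{lem:graph} with $\varepsilon=0.003$.

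Suppose first that $y-z\in\mathcal L$ with $\|z\|\le r$. Expand $z$ in the noise vectors, using digits $0,\pm1$ for $t<\tau$ and the quotient rounded toward zero for $t=\tau$. The squares of the coefficients sum to at most $n\tau+4\omega^2\le5\omega^2$. Expand $y-z$ in the vectors $2^ta_i$ with digits $0,\pm1$.

Lemma~\ref{lem:gates}(ii) now gives $\one_{v(y)}-\one_{v(0)}=A\eta$. Here $\eta$ has the above coefficients on the noise gates, and polynomially bounded entries elsewhere. For a polynomially large $\lambda'$, we have $\sum_g\eta_g^2/\lambda_g\le10^{-3}$. By~\eqref{eq:shift}, the two conditional distributions of $R$ are within $0.08+2\varepsilon$. Since $h(p)\ge2\min(p,1-p)$, it follows that $H(\beta|R)\ge0.9$.

Suppose instead that $\mathrm{dist}(y,\mathcal L)>2000\sqrt n\,r$. From $\val(Y)$, subtract $k_g/2$ times the noise vector of each noise gate $g$. The result lies in $\beta y+E+\mathcal L$, where $E$ is the combination of the noise vectors with coefficients $(X_g^+-X_g^-)/2$. We have
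\begin{equation*}
\E\|E\|^2\le n\cdot\tfrac43\,4^\tau\cdot\tfrac\lambda2\le\tfrac23\,10^4\,nr^2.
\end{equation*}
Hence $\|E\|<1000\sqrt n\,r$ except with probability $0.007$. In that case the distance of the result from $\mathcal L$ determines $\beta$. Fano's inequality gives $H(\beta|R)\le h(0.01)<0.1$.

As in~\eqref{eq:three}, three estimates with one source each give $H(\beta|R)$ within $0.2$. This separates the two cases.
\end{IEEEproof}

\section{Conclusion}

An ordered list of intermediate states leads to linear algebra~\cite{KGT}. We have shown that the unordered set visited by many trajectories can carry an arbitrary logarithmic-space computation, even for simple random walks on undirected graphs. Its conditional entropy is exactly as hard to estimate as the entropy of such a computation. A constant number of bits per step is achievable, and no power saving is possible unless $\SZKL$ is easy.

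For mobility privacy, this limits what a general-purpose tool can report about an unordered release of locations. It does not settle the problem for real road networks, because our graphs have large degrees and the polynomials in the construction have very large exponents. We have not proved universality for graphs of bounded degree, for planar graphs, or for a single unconditioned trajectory.

\end{document}
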